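# First versus last wins for quantiles: exact error rates of generalized CUSUM tests under fixed alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** A CUSUM test for a change in a parameter compares the estimate from the first $k$ observations either with the estimate from the full sample or with the one from the remaining observations. Under fixed alternatives, these two tests have been ranked for U-statistics by comparing the limits of the test statistics. We determine how fast their type II error probabilities decay. The results are for independent observations and cover U-statistics, rank correlations, differentiable functionals and quantiles. For a smooth parameter, the two error exponents agree at all alternatives if and only if the parameter is an M-functional. Otherwise, small changes are ranked by the curvature of the level sets of the parameter, and the eccentricity criterion can select the wrong test. For M-estimators of location we find the next term of the logarithmic error probability, which is of order $\sqrt n$. It shows that, for every sample quantile, *first-vs-last* beats *first-vs-full* at every alternative with a strictly monotone likelihood ratio. For the interquartile range, *first-vs-last* is exponentially better at every scale change of a positive, symmetric, log-concave density. Neither conclusion depends on the size, direction or location of the change.

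## 1. Introduction

Let $\hat\theta_{k:l}$ be an estimator of a real parameter $\theta$, computed from the observations $X_k,\dots,X_l$. The *first-vs-full* and *first-vs-last* statistics for testing the constancy of $\theta$ are

$$
T_1=\max_{1\le k<n}\frac{k}{\sqrt n}\,\big|\hat\theta_{1:k}-\hat\theta_{1:n}\big|,\qquad
T_2=\max_{1\le k<n}\frac{k(n-k)}{n^{3/2}}\,\big|\hat\theta_{1:k}-\hat\theta_{(k+1):n}\big|.
$$

Indices at which an estimator is undefined are omitted. The first construction underlies the fluctuation test of Ploberger, Krämer and Kontrus (1989) and the median test studied by Vogel and Wendler (2017). The second underlies the Wald test of Andrews (1993) and the monitoring scheme of Dette and Gösmann (2020).

Dehling, Vogel and Wendler (2026), cited below as DVW, compare the two for a U-statistic with kernel $h$. They prove asymptotic equivalence under the null hypothesis and under local alternatives. For a fixed change from $F$ to $G$, they show that the limits of the two CUSUM processes differ by a positive multiple of the *eccentricity*

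$$
\rho_{FG}=\theta_{FG}-\tfrac12(\theta_F+\theta_G),\qquad \theta_{FG}=\iint h\,dF\,dG .
$$

They conclude that first-vs-full should be better when $\rho_{FG}(\theta_G-\theta_F)>0$, and worse when this product is negative. Exchanging $F$ and $G$ reverses the sign, which speaks against the conjecture, reported in their paper, that first-vs-last is uniformly better. They ask for criteria for quantile-based estimators, rank statistics and differentiable functionals.

Limits of test statistics do not by themselves rank two tests whose powers both tend to one. We therefore study the type II error probabilities $\beta_{1,n}$ and $\beta_{2,n}$ directly. We say that first-vs-last *wins* if $\beta_{2,n}/\beta_{1,n}\to0$, and that first-vs-full wins if this ratio tends to infinity. The winner has strictly greater power for all large $n$.

As an illustration, take the sample median and a change from $N(0,1)$ to $N(1,1)$ in the middle of the sample. The two limit functions have the same value at the change-point, which suggests a tie. Yet, for a critical value $c$, Theorems 2.8 and 3.1 give positive constants $J$ and $\Lambda$ with

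$$
\log\beta_{2,n}=-nJ+c\Lambda\sqrt n+o(\sqrt n),\qquad
\log\beta_{1,n}=-nJ+\frac{c\Lambda\sqrt n}{2\Phi(-1/2)}+o(\sqrt n).
$$

The extra factor is about $1.62$. The Kolmogorov quantiles for the levels $5\%$ and $0.1\%$ are $1.358$ and $1.949$, and $1.949<1.62\cdot1.358$. So first-vs-last at level $0.1\%$ is eventually more powerful than first-vs-full at level $5\%$.

Our findings are the following.

- **(A)** Each test has an error exponent, given by an entropy minimization over the changes it cannot see (Theorem 2.2).
- **(B)** For smooth functionals and small changes, the ranking is governed by the eccentricity of the part of the change that leaves $\theta$ unchanged (Theorem 2.4). The numbers $\theta_F,\theta_G,\theta_{FG}$ do not determine it.
- **(C)** For a smooth functional, the exponents agree at all alternatives exactly when $\theta$ is an M-functional (Theorem 2.5).
- **(D)** For M-estimators of location, the next term of $\log\beta_{j,n}$ is explicit (Theorem 2.8). For quantiles it compares two hazard rates, and first-vs-last wins under every strictly monotone likelihood ratio (Theorem 3.1).
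- **(E)** For the interquartile range, first-vs-last wins by an exponential factor at all symmetric log-concave scale changes (Theorem 3.2). For the sample variance, it does so at large decreases of a normal variance, although $\rho_{FG}=0$ (Proposition 3.4).

Comparing type II error exponents at a fixed level goes back to Hodges and Lehmann (1956); see Kallenberg and Kourouklis (1992) and Nikitin (1995). For simple hypotheses, the $\sqrt n$ correction is due to Strassen (1962). Change-point tests have been compared by exact or approximate Bahadur slopes in Praagman (1988) and Kim and Perron (2009). Statement (A) uses standard large deviation methods, as in Dembo and Zajic (1995), together with a small-ball argument. The main contributions are (B)–(E).

Section 2 contains the general results, Section 3 applies them to particular estimators, and Section 4 discusses their scope. The proofs are in Appendices A and B.

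## 2. Asymptotic results

Fix $\tau\in(0,1)$ and put $k^\ast=[n\tau]$. The observations are independent random vectors, with law $F$ for $i\le k^\ast$ and law $G$ for $i>k^\ast$. We write $\mathbb P$ for their joint law and set

$$
\beta_{j,n}=\mathbb P(T_j\le\hat c_n),\qquad j=1,2 .
$$

The critical value $\hat c_n$ may depend on the data and on the test, but it lies in a fixed interval $[\underline c,\bar c]\subset(0,\infty)$. This includes studentization by any variance estimator that is truncated to such an interval.

We write $P\phi=\int\phi\,dP$ and $\|\gamma\|_{\mathcal F}=\sup_{\phi\in\mathcal F}|\gamma\phi|$. Relative entropy is denoted by $\mathrm{KL}$, and $C$ is a generic constant.

### 2.1. Error exponents

A *path* is a Markov kernel $\nu=(\nu_s)_{0\le s\le1}$ from $[0,1]$ to the sample space. Its averages and its *cost* are

$$
\bar\nu_{s:t}=\frac1{t-s}\int_s^t\nu_u\,du,\qquad
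K(\nu)=\int_0^\tau \mathrm{KL}(\nu_s|F)\,ds+\int_\tau^1\mathrm{KL}(\nu_s|G)\,ds .
$$

The *step path* $(A,B)$ equals $A$ before $\tau$ and $B$ afterwards. We denote its cost by $K(A,B)$. The paths that the two tests cannot see form the sets

$$
\begin{aligned}
\mathcal N_1&=\{\nu:\ \theta(\bar\nu_{0:t})=\theta(\bar\nu_{0:1})\text{ for all }0<t<1\},\\
\mathcal N_2&=\{\nu:\ \theta(\bar\nu_{0:t})=\theta(\bar\nu_{t:1})\text{ for all }0<t<1\}.
\end{aligned}
$$

Put $I_j=\inf_{\nu\in\mathcal N_j}K(\nu)$.

**Assumption 2.1.** There are a function $w\ge1$ with $\int e^{aw^2}d(F+G)<\infty$ for some $a>0$, and a countable class $\mathcal F$ of functions bounded by $Cw$, such that:

1. $|\theta(P)-\theta(Q)|\le C\|P-Q\|_{\mathcal F}$ whenever $Pw$ and $Qw$ are finite.
2. For every law $Q$ with $Qw^2<\infty$, the bracketing numbers $N_{[\,]}(\varepsilon,\mathcal F,L^2(Q))$ grow at most polynomially in $1/\varepsilon$.
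3. With $P_{k:l}$ the empirical law of $X_k,\dots,X_l$, almost surely $(l-k+1)|\hat\theta_{k:l}-\theta(P_{k:l})|\le C\max_iw(X_i)$.

For $w\equiv1$ this imposes no tail condition. Examples are given in Sections 3.3 and 3.5.

**Theorem 2.2.** *Under Assumption 2.1, $n^{-1}\log\beta_{j,n}\to-I_j$ for $j=1,2$. The same holds for the test based on $\max(T_1,T_2)$, with $\mathcal N_1\cap\mathcal N_2$ in place of $\mathcal N_j$.*

Two benchmarks will be useful. With $f,g$ the densities of $F,G$ with respect to a common measure, let

$$
J=\inf\{K(A,B):\theta(A)=\theta(B)\},\qquad
I^\ast=\inf_HK(H,H)=-\log\int f^\tau g^{1-\tau}.
$$

The first corresponds to the two-sample problem with known $\tau$. Convexity of relative entropy gives $I_2\ge J$. There is no such guarantee for $I_1$.

The second is Stein's bound. By Lemma A.1(1), it cannot be exceeded by any test that has asymptotic level below one for i.i.d. data with density proportional to $f^\tau g^{1-\tau}$.

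### 2.2. Differentiable functionals

For signed measures, put $\|\gamma\|=\int w\,d|\gamma|$ and $h(\gamma,\gamma')=\iint h\,d\gamma\,d\gamma'$.

**Assumption 2.3.** There are a function $\xi$ with $|\xi|\le Cw$, $F\xi=0$ and $\sigma^2=F\xi^2>0$, and a symmetric kernel with $|h(x,y)|\le Cw(x)w(y)$, such that

$$
\theta(P)=\theta(F)+P\xi+h(P-F,P-F)+R(P).
$$

For $P,Q$ within distance $1/C$ of $F$, the remainder satisfies

$$
|R(P)-R(Q)|\le C(\|P-F\|+\|Q-F\|)^2\|P-Q\| .
$$

For a U-statistic of order two, $R=0$ and $\rho_{FG}=-\frac12h(G-F,G-F)$. In general, let $\Delta=\theta(G)-\theta(F)$ and define the *reduced eccentricity*

$$
\rho^\perp_{FG}=-\tfrac12h(\gamma^\perp,\gamma^\perp),\qquad
\gamma^\perp=G-F-\frac{\Delta}{\sigma^2}\,\xi\cdot F ,
$$

where $\xi\cdot F$ is the measure with density $\xi$ with respect to $F$. To first order, $\gamma^\perp$ is the projection of the change onto the tangent space of the level set $\{\theta=\theta(F)\}$. Thus $\rho^\perp_{FG}$ measures the curvature of this level set.

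**Theorem 2.4.** *Let $F$ satisfy Assumption 2.3. If $\varepsilon=\|G-F\|\to0$ while $\int e^{aw^2}d(F+G)$ stays bounded, then $I_j=\tau(1-\tau)\Delta^2/(2\sigma^2)+o(\varepsilon^2)$ for $j=1,2$, and*

$$
I_1-I_2=\frac{2\tau^2(1-\tau)}{\sigma^2}\,\Delta\,\rho^\perp_{FG}+o(\varepsilon^3).
$$

So the criterion of DVW has the right form, but $\rho_{FG}$ must be replaced by $\rho_{FG}^\perp$. When a test misses a change, the sample looks as if $\theta$ had not changed, and only the remaining part $\gamma^\perp$ separates the two statistics.

DVW (Lemma 2.10) show that the eccentricity vanishes identically only for linear statistics. Equality of the error exponents characterizes a much larger class. Call $\theta$ an *M-functional* on a class $\mathcal P$ if there are bounded functions $\psi_v$, $v\in\theta(\mathcal P)$, such that $P\psi_v$ and $\theta(P)-v$ have the same sign for all $P\in\mathcal P$.

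**Theorem 2.5.** *Let $w\equiv1$. Let $\mathcal P$ be a convex class of laws such that $Q\ll P\in\mathcal P$ implies $Q\in\mathcal P$. Suppose that Assumption 2.3 holds at every element of $\mathcal P$, with $C$ and $1/\sigma$ bounded on each line segment in $\mathcal P$. For any fixed $\tau$, the following are equivalent.*

1. *$I_1=I_2$ for all $F,G\in\mathcal P$.*
2. *Either $I_1\le I_2$ for all $F,G\in\mathcal P$, or $I_1\ge I_2$ for all $F,G\in\mathcal P$.*
3. *$\theta$ is an M-functional on $\mathcal P$.*

*In this case $I_1=I_2=J$.*

For instance, $\mathcal P$ may consist of all Lebesgue densities on a compact interval. In forecast evaluation, the $\psi_v$ are called oriented identification functions. Under regularity conditions, their existence is equivalent to elicitability and to convexity of the level sets (Osband, 1985; Steinwart et al., 2014). Theorem 2.5 characterizes the same property by the power of change-point tests.

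### 2.3. M-estimators of location

When the exponents agree, a finer expansion is needed. We obtain it for changes of any size and without any smoothness of the score.

**Assumption 2.6.** The laws $F$ and $G$ have bounded, continuous, positive densities $f$ and $g$ on $\mathbb R$. The score $\psi$ is bounded, non-decreasing and right-continuous, with $\psi(-\infty)<0<\psi(\infty)$. The estimator is such that $\sum_{i=k}^l\psi(X_i-v)$ is non-negative for $v<\hat\theta_{k:l}$ and non-positive for $v>\hat\theta_{k:l}$.

Let $\theta_F$ be the unique zero of $v\mapsto E_F\psi(X-v)$, and define $\theta_G$ likewise. We assume $\theta_F<\theta_G$. A decrease is reduced to this case by changing the sign of the data. For $b\in[\theta_F,\theta_G]$, let

$$
Z_F(b)=\min_\lambda E_Fe^{\lambda\psi(X-b)},\qquad Z_G(b)=\min_\mu E_Ge^{-\mu\psi(X-b)} .
$$

The minimizers $\lambda=\lambda(b)$ and $\mu=\mu(b)$ are unique, continuous in $b$ and non-negative. They vanish only at $\theta_F$ and $\theta_G$, respectively. Let $F_b$ and $G_b$ have densities proportional to $e^{\lambda\psi(x-b)}f(x)$ and $e^{-\mu\psi(x-b)}g(x)$. Both laws have parameter $b$. Put

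$$
J(b)=K(F_b,G_b)=-\tau\log Z_F(b)-(1-\tau)\log Z_G(b).
$$

Here $J=\min_bJ(b)$, and we write $\mathcal B$ for the set of minimizers. Finally, define the Stieltjes integrals

$$
\begin{aligned}
\Lambda_1(b)&=\frac1{Z_F(b)}\int f(b+z)\,e^{-\mu\psi(z-)}\,d e^{(\lambda+\mu)\psi(z)},\\
\Lambda_2(b)&=\frac1{(1-\tau)Z_F(b)}\int f(b+z)\,de^{\lambda\psi(z)} .
\end{aligned}
$$

At order $\sqrt n$ the critical value matters. Let $Q_{n,b}$ be the law of the sample with $F_b,G_b$ in place of $F,G$.

**Assumption 2.7.** There is a continuous function $c(b)$ such that, for every $\varepsilon>0$,

$$
n^{-1/2}\log\sup_bQ_{n,b}(|\hat c_n-c(b)|>\varepsilon)\to-\infty .
$$

This holds for every convergent deterministic sequence of critical values. Section 3.1 gives a studentized example. Unless stated otherwise, the two tests are compared with the same function $c$.

**Theorem 2.8.** *Under Assumptions 2.6 and 2.7, for $j=1,2$,*

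$$
\log\beta_{j,n}=-nJ+\sqrt n\,\max_{b\in\mathcal B}c(b)\Lambda_j(b)+o(\sqrt n).
$$

**Corollary 2.9.** *Let $\psi$ be continuous and $b\in\mathcal B$. With $f_b,g_b$ the densities of $F_b,G_b$, put $d_F=\int f_b(b+z)\,d\psi(z)$ and $d_G=\int g_b(b+z)\,d\psi(z)$. Then*

$$
\Lambda_1(b)/\Lambda_2(b)=1-\tau+\tau\,d_F/d_G .
$$

If $\mathcal B$ is a single point, first-vs-last therefore wins when $d_F>d_G$ and loses when $d_F<d_G$. Reversing time exchanges $d_F$ and $d_G$. So for continuous scores, such as Huber's, the reversal described by DVW persists. We shall see that a jump in the score destroys it.

## 3. Examples

### 3.1. The median and other quantiles

The sample $p$-quantile, $0<p<1$, corresponds to $\psi(y)=p-1\{y<0\}$. Let $r_F=f/(1-F)$ and $r_G=g/(1-G)$ be the hazard rates.

**Theorem 3.1.** *Consider the sample $p$-quantile under Assumptions 2.6 and 2.7.*

1. *If $\theta_F<\theta_G$, then for every $b\in\mathcal B$,*
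$$
\Lambda_2(b)=\frac{f(b)\,(F(b)-p)}{(1-\tau)F(b)(1-F(b))}>0,\qquad
\frac{\Lambda_1(b)}{\Lambda_2(b)}=1-\tau+\tau\,\frac{r_F(b)}{r_G(b)} .
$$
2. *If $g/f$ is strictly increasing or strictly decreasing, then for all $p$ and $\tau$ there is $\delta>0$ with*
$$
\beta_{2,n}/\beta_{1,n}=\exp\{-(\delta+o(1))\sqrt n\}.
$$

Part 2 covers every non-zero shift of a positive, strictly log-concave density. For the example in the Introduction, $J(b)$ is strictly convex and symmetric about $1/2$. Hence $\mathcal B=\{1/2\}$, and part 1 gives the factor $1/(2\Phi(-1/2))$.

Some condition on $F$ and $G$ is needed. The Cauchy hazard rate is eventually decreasing. So for an upward Cauchy shift and $p$ close enough to one, first-vs-full wins.

The theorem applies to nonparametrically studentized tests. Let $\hat q$ be the quantile function of the full sample. Take for $\hat c_n$ a constant multiple of the sparsity estimator

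$$
\frac{\hat q(p+d_n)-\hat q(p-d_n)}{2d_n},
$$

truncated to $[\underline c,\bar c]$, where $d_n\to0$ and $n^{1/4}d_n\to\infty$. Assumption 2.7 is verified for this choice in Appendix B.1.

### 3.2. The interquartile range

For the interquartile range, the advantage of first-vs-last is already visible in the exponent.

**Theorem 3.2.** *Let $f$ and $g$ be positive log-concave densities that are symmetric about the same point and have different interquartile ranges. Let $\hat\theta$ be the sample interquartile range. Then, for every $\tau\in(0,1)$,*

$$
\lim_{n\to\infty}\frac1n\log\beta_{2,n}=-J<\liminf_{n\to\infty}\frac1n\log\beta_{1,n}.
$$

In the proof, the two parts of the sample mimic a small location shift that is absent from the population. This makes it strictly cheaper to hide the scale change from first-vs-full. It gives no saving against first-vs-last.

### 3.3. Gini's mean difference

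For $h(x,y)=|x-y|$ and sub-Gaussian $F,G$, Assumption 2.1 holds with $w(x)=1+|x|$ and $\mathcal F=\{x\mapsto|x-y|-|y|:y\in\mathbb Q\}$. Indeed, $\theta(P)-\theta(Q)=h(P-Q,P+Q)$, and on each half-line in $x$ the functions in $\mathcal F$ are monotone in $y$.

For a signed measure of total mass zero, there is the classical identity

$$
-\tfrac12h(\gamma,\gamma)=\int\gamma((-\infty,x])^2\,dx. \tag{3.1}
$$

Hence $\rho^\perp_{FG}\ge0$. Take $F=N(0,1)$ and $G=N(0,(1+e)^2)$. The score $x^2-1$ is not proportional to $\xi$, so $\rho_{FG}^\perp/e^2$ has a positive limit as $e\to0$. Theorems 2.2 and 2.4 then prove the ranking proposed by DVW for all small normal scale changes: first-vs-full wins at increases, and first-vs-last wins at decreases.

For this kernel one can also use both statistics at once. By Theorems 2.2 and 2.6 of DVW, $\max(T_1,T_2)$ has the same asymptotic critical values and local power as either of them.

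**Proposition 3.3.** *For Gini's mean difference and all sub-Gaussian $F$ and $G$, the test based on $\max(T_1,T_2)$ has the optimal error exponent $I^\ast$.*

### 3.4. The sample variance

When the mean is constant, the eccentricity of the variance kernel is zero. The two tests can nevertheless differ by an exponential factor.

**Proposition 3.4.** *Let $\hat\theta$ be the sample variance, $F=N(0,1)$, $G=N(0,r)$ and $u=1-\tau+\tau r$. Then $n^{-1}\log\beta_{2,n}\to-I^\ast$. If $r\ge u(1-u)$, the same holds for $\beta_{1,n}$. If $r<u(1-u)$, then $\liminf n^{-1}\log\beta_{1,n}>-I^\ast$.*

Thus first-vs-last always has the optimal exponent in this model. First-vs-full has it for all $\tau$ exactly when $r\ge1/4$, that is, when the standard deviation does not fall below half its initial value.

### 3.5. Kendall's tau and Spearman's rho

For continuous margins, both coefficients satisfy Assumption 2.1 with $w\equiv1$ and $\mathcal F$ the indicators of rational quadrants. Both functionals are polynomials in $P$ with bounded kernels, so Assumption 2.3 holds whenever $\sigma>0$. Theorem 2.4 therefore supplies a criterion for them. It can disagree with the eccentricity criterion.

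**Example 3.5.** Consider Kendall's tau, with $F$ uniform on $[0,1]^2$. Let $e_k$ be the orthonormal Legendre polynomials on $[0,1]$, and put $E_k(x,y)=e_k(x)e_k(y)$. The integration formula for Legendre polynomials gives

$$
h(E_k,E_{k+1})=\frac1{(2k+1)(2k+3)},\qquad h(E_k,E_l)=0\quad\text{if }|k-l|\neq1 .
$$

For small $e>0$, let $G$ have the copula density $1+e(E_1+sE_2+tE_3)$. The two choices $(s,t)=(1,1)$ and $(s,t)=(5/2,-1)$ yield exactly the same values

$$
\theta_F=0,\qquad\theta_{FG}=e/3,\qquad\theta_G=2e/3+4e^2/21 .
$$

In both cases $\rho_{FG}<0<\Delta$, which points to first-vs-last. However, $\xi=\frac23E_1$, and so $\rho^\perp_{FG}=-st\,e^2/35+O(e^3)$. For any fixed $\tau$ and small $e$, first-vs-last wins in the first case and first-vs-full in the second, each by an exponential factor.

## 4. Conclusion

At a fixed alternative, the power of a generalized CUSUM test depends on the cheapest way in which the data can conceal the change. For smooth parameters, the two constructions differ in this cost because of the curvature of the level sets. Unless the parameter is an M-functional, each construction has the better exponent somewhere. For quantiles and the interquartile range, the lack of smoothness works against first-vs-full in both directions of change. In the families of Theorems 3.1 and 3.2, the conjectured superiority of first-vs-last is thus true at every alternative, for all large $n$.

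These are statements about small type II error probabilities. They do not describe small samples with moderate power, such as those simulated by DVW. We have also used independence and bounded critical values throughout. Dependent data would require large deviation estimates that the usual mixing conditions do not provide.

## Appendix A. Proofs of Section 2

### A.1. A change of measure

For a path with $K(\nu)<\infty$, let $Q_n^\nu$ be the law of independent variables with $X_i\sim\bar\nu_{(i-1)/n:\,i/n}$ for $i\ne k^\ast+1$, and $X_{k^\ast+1}\sim G$.

**Lemma A.1.**

1. *If $\liminf Q_n^\nu(E_n)>0$, then $\liminf n^{-1}\log\mathbb P(E_n)\ge-K(\nu)$.*
2. *Let $\mathcal F$ be a countable class bounded by $Cw$ that satisfies Assumption 2.1(2), and let $\bar\nu_{0:1}w^2<\infty$. For every $\eta>0$, the $Q_n^\nu$-probability of*
$$
\max_{k\le n}\Big\|\sum_{i\le k}\delta_{X_i}-k\bar\nu_{0:k/n}\Big\|_{\mathcal F}+\max_{i\le n}w(X_i)\le\eta\sqrt n \tag{A.1}
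$$
*has a positive lower limit.*

*Proof.* Draw $S_i$ uniformly from $((i-1)/n,i/n]$ and then $X_i$ from $\nu_{S_i}$, independently for different $i$. The laws of the pairs $(S_i,X_i)$ average to the fixed measure $\tilde\nu=ds\,\nu_s(dx)$. Redrawing $X_{k^\ast+1}$ from $G$ gives $Q_n^\nu$.

(1) Adjoin the $S_i$ to $\mathbb P$ as independent variables. The log-likelihood ratio is then $\sum_{i\ne k^\ast+1}\log p(S_i,X_i)$, where $p(s,\cdot)$ is the density of $\nu_s$ with respect to $F$ or $G$. The function $\log p$ is $\tilde\nu$-integrable, with integral $K(\nu)$. By truncation and Chebyshev's inequality, the log-likelihood ratio is $nK(\nu)+o_P(n)$. Hence, for every $\varepsilon>0$,

$$
\mathbb P(E_n)\ge e^{-n(K(\nu)+\varepsilon)}\big(Q_n^\nu(E_n)-o(1)\big).
$$

(2) Since $\tilde\nu w^2<\infty$, the variables $w(X_i)$ satisfy Lindeberg's condition. In particular $\max_iw(X_i)=o_P(\sqrt n)$, and the redrawn observation may be ignored.

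The functions $1\{s\le t\}\phi(x)$, with $t\in[0,1]$ and $\phi\in\mathcal F$, have polynomial bracketing numbers in $L^2(\tilde\nu)$. We use the bracketing central limit theorem for independent arrays (van der Vaart and Wellner, 1996, Theorem 2.11.9). When the laws average to a fixed measure, it gives asymptotic tightness of the centered empirical process for any class with a square-integrable envelope and a finite $L^2$ bracketing integral under that measure. The covariances converge, because the cell averages of $s\mapsto1\{s\le t\}\nu_s\phi$ converge in $L^2[0,1]$.

The process therefore converges to a tight centered Gaussian process. Such a process gives positive probability to every open ball around zero, and the portmanteau theorem proves the claim. ∎

### A.2. Proof of Theorem 2.2

*Lower bound.* Let $\nu\in\mathcal N_j$ have finite cost. The entropy inequality

$$
Q\phi\le\mathrm{KL}(Q|P)+\log Pe^\phi \tag{A.2}
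$$

shows that $\bar\nu_{0:1}w^2<\infty$. On the event (A.1), Assumption 2.1 gives, for all $k$,

$$
k\,|\hat\theta_{1:k}-\theta(\bar\nu_{0:k/n})|\le C\eta\sqrt n,\qquad
(n-k)\,|\hat\theta_{(k+1):n}-\theta(\bar\nu_{k/n:1})|\le C\eta\sqrt n .
$$

Thus $T_j\le2C\eta\le\underline c$ for small $\eta$. Lemma A.1 yields $\liminf n^{-1}\log\beta_{j,n}\ge-K(\nu)$.

*Upper bound.* Suppose $\limsup n^{-1}\log\beta_{j,n}>-M$ for some finite $M$. We show that $\mathcal K=\{\nu:K(\nu)\le M\}$ meets $\mathcal N_j$.

Identify paths with their densities with respect to the step path $(F,G)$. Then $\mathcal K$ is convex, closed and uniformly integrable, hence weakly compact in $L^1$. By (A.2), $\bar\nu_{0:1}w^2$ is bounded on $\mathcal K$. So $\nu\mapsto\bar\nu_{s:t}\phi$ is continuous on $\mathcal K$ whenever $|\phi|\le Cw$.

Let $0\le\phi\le Cw$, and apply (A.2) to $L\phi$ with $L$ large. This shows that $\sup_{\nu\in\mathcal K}\bar\nu_{0:1}\phi\to0$ as $\|\phi\|_{L^2(F+G)}\to0$. Consequently, $\mathcal F$ has finite covers by brackets whose widths are arbitrarily small, uniformly over $\mathcal K$. It follows that $\nu\mapsto\theta(\bar\nu_{s:t})$ is continuous on $\mathcal K$.

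Fix $\varepsilon>0$ and a finite grid $\mathcal T$ containing $0,\tau,1$. The grid divides the sample into i.i.d. blocks. Choose finitely many brackets, bounded by $Cw$, whose widths are at most $\varepsilon$ under every block average of every $\nu\in\mathcal K$. Let $V_n$ be the vector of the empirical block averages of all bracket endpoints.

All exponential moments of these endpoints are finite. By Cramér's theorem (Dembo and Zeitouni, 1998, Theorem 2.2.30), $V_n$ satisfies a large deviation principle. Its rate at a vector $v$ is the least cost of a path with block averages $v$. So the probability that $V_n$ is not within $\varepsilon$ of the vector of some $\nu\in\mathcal K$ is at most $e^{-nM+o(n)}$. Moreover, $\mathbb P(\max_iw(X_i)>\varepsilon n)$ is superexponentially small.

For infinitely many $n$ there is therefore an accepted sample outside both exceptional events. Its empirical block laws are within $2\varepsilon$, in $\|\cdot\|_{\mathcal F}$, of the block averages of some $\nu\in\mathcal K$. By Assumption 2.1 and $T_j\le\bar c$, this path satisfies the equations defining $\mathcal N_j$ at the interior points of $\mathcal T$, up to an error $C_{\mathcal T}\varepsilon+o(1)$.

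By compactness and continuity, some path in $\mathcal K$ satisfies them exactly on $\mathcal T$. The finite intersection property then gives an element of $\mathcal K\cap\mathcal N_j$.

For $\max(T_1,T_2)$, impose both sets of equations throughout. ∎

### A.3. Proof of Theorem 2.4

We use the weighted Pinsker inequality of Bolley and Villani (2005): $\|Q-P\|^2\le C\,\mathrm{KL}(Q|P)$, where $C$ depends only on $a'>0$ and on a bound for $Pe^{a'w^2}$. By the Cauchy–Schwarz inequality, $\int w^m\,d|G-F|\to0$ for every $m$.

*Step 1: the constraint at $\tau$.* For a path with averages $A$ before and $B$ after $\tau$, the equation of $\mathcal N_j$ at $t=\tau$ reads $C_j(A,B)=0$, where

$$
C_1=\frac{\theta(\tau A+(1-\tau)B)-\theta(A)}{1-\tau},\qquad C_2=\theta(B)-\theta(A).
$$

Put $\tilde\theta(P)=\theta(P)-\theta(F)-P\xi$. On a ball of radius $O(\varepsilon)$ around $F$, this function is $O(\varepsilon^2)$ and has Lipschitz constant $O(\varepsilon)$. With $y(A,B)=(A-F)\xi-(B-G)\xi$, we can therefore write

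$$
C_j=G\xi-y(A,B)+q_j(A,B),
$$

where $q_j$ has the same two properties. The quadratic expansion of $\theta$ gives

$$
q_1-q_2=-\tau\,h(B-A,B-A)+O(\varepsilon^3). \tag{A.3}
$$

Consider the laws proportional to $e^{s\xi/\tau}\cdot F$ and $e^{-s\xi/(1-\tau)}\cdot G$. For $s=O(\varepsilon)$ they satisfy $dy/ds=\sigma^2/(\tau(1-\tau))+o(1)$. We may thus index them by $y$ and call them $A_y,B_y$. Let $\ell(y)=K(A_y,B_y)$. Differentiation gives, uniformly for $y=O(\varepsilon)$,

$$
\ell'(y)=s=\Big(\frac{\tau(1-\tau)}{\sigma^2}+o(1)\Big)y,\qquad
B_y-A_y=G-F-\frac{y}{\sigma^2}\,\xi\cdot F+o(\varepsilon). \tag{A.4}
$$

By the contraction principle, $C_j(A_y,B_y)=0$ has a solution $y_j=G\xi+O(\varepsilon^2)=\Delta+O(\varepsilon^2)$. Equations (A.3) and (A.4) give $y_1-y_2=2\tau\rho^\perp_{FG}+o(\varepsilon^2)$. Hence $\ell(y_j)$ and $\ell(y_1)-\ell(y_2)$ have the expansions claimed for $I_j$ and $I_1-I_2$. It remains to prove that $I_j=\ell(y_j)+O(\varepsilon^4)$.

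*Step 2: lower bound on $I_j$.* By convexity, a path costs at least $K(A,B)$, where $A,B$ are its two averages. Suppose that $C_j(A,B)=0$ and $K(A,B)\le\ell(y_j)$. Then $A$ and $B$ are within $O(\varepsilon)$ of $F$, by Pinsker's inequality.

Put $y=y(A,B)$ and $d=\|A-A_y\|+\|B-B_y\|$. Subtracting the equations for $y$ and $y_j$ gives $|y-y_j|\le C\varepsilon(d+|y-y_j|)$, and so $|y-y_j|\le C\varepsilon d$. By the Pythagorean identity for exponential families (Csiszár, 1975),

$$
\begin{aligned}
K(A,B)&=\ell(y)+\tau\,\mathrm{KL}(A|A_y)+(1-\tau)\,\mathrm{KL}(B|B_y)\\
&\ge\ell(y_j)-C\varepsilon^2d+d^2/C\ \ge\ \ell(y_j)-O(\varepsilon^4).
\end{aligned}
$$

*Step 3: upper bound on $I_j$.* Let $(A,B)=(A_{y_j},B_{y_j})$. We correct this step path so that the constraint holds at every $t$. Define

$$
\chi_A=\frac{\arctan\xi-A(\arctan\xi)}{\mathrm{Cov}_A(\arctan\xi,\xi)}\cdot A,
$$

and define $\chi_B$ in the same way. These measures have mass zero and integrate $\xi$ to one. Their densities with respect to $A$ and $B$ are uniformly bounded.

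We work separately on $[0,\tau]$ with $\chi=\chi_A$, and on $[\tau,1]$ with $\chi=\chi_B$. Let $d(t)$ be the distance from $t$ to the endpoints of the interval, and let $M_t=(t\wedge\tau)A+(t-\tau)_+B$. On the convex region $|z|\le\varepsilon d(t)$, the measures

$$
P_{t,z}=\frac{M_t+z\chi}{t},\qquad P'_{t,z}=\frac{M_1-M_t-z\chi}{1-t}
$$

are laws within $O(\varepsilon)$ of $F$. Moreover, $t\|\partial_tP\|$ and $(1-t)\|\partial_tP'\|$ are $O(\varepsilon)$, while $t\|\partial_zP\|$ and $(1-t)\|\partial_zP'\|$ are $O(1)$. Put

$$
\varphi_1=t\{\theta(P_{t,z})-\theta(M_1)\},\qquad\varphi_2=t(1-t)\{\theta(P_{t,z})-\theta(P'_{t,z})\}.
$$

The linear part of $\theta$ contributes $z+(t\wedge\tau-t\tau)(A-B)\xi$ to either function. Also $(A-B)\xi=q_j(A,B)=O(\varepsilon^2)$. Together with the bounds on $\tilde\theta$, this shows that $\varphi_j(t,z)-z$ has Lipschitz constant $O(\varepsilon^2)$ in $t$ and $O(\varepsilon)$ in $z$.

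Since $\varphi_j(t,0)$ vanishes at $t=0,\tau,1$, we have $|\varphi_j(t,0)|\le C\varepsilon^2d(t)$. Hence $\varphi_j(t,z)=0$ has a unique solution $z(t)$ in the region. This solution vanishes at $0,\tau,1$ and has Lipschitz constant $O(\varepsilon^2)$.

Let $\nu_s=A+z'(s)\chi_A$ before $\tau$, and $\nu_s=B+z'(s)\chi_B$ afterwards. This path lies in $\mathcal N_j$, and its two averages are $A$ and $B$. Therefore

$$
K(\nu)=K(A,B)+\int_0^\tau\mathrm{KL}(\nu_s|A)\,ds+\int_\tau^1\mathrm{KL}(\nu_s|B)\,ds=\ell(y_j)+O(\varepsilon^4).\qquad∎
$$

### A.4. Proof of Theorem 2.5

Assume (3). All averages of a path of finite cost belong to $\mathcal P$. For $v=\theta(\bar\nu_{0:t})$, we have $\bar\nu_{0:1}\psi_v=(1-t)\bar\nu_{t:1}\psi_v$. So $\mathcal N_1$ and $\mathcal N_2$ contain the same paths of finite cost. These include all finite-cost step paths with $\theta(A)=\theta(B)$. Since $I_2\ge J$, we obtain $I_1=I_2=J$. This proves (1), which implies (2).

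Assume (2). Take distinct $P,Q\in\mathcal P$, and put $\gamma=Q-P$, $P_s=P+s\gamma$ and $u(s)=\theta(P_s)$. Let $\xi_s,h_s,\sigma_s$ be the quantities of Assumption 2.3 at $P_s$.

The expansions at $s$ and $s+e$ give two quadratic polynomials that approximate $u$ within $O(|e|^3)$ between these points. Their derivatives therefore differ by $O(e^2)$ there. It follows that $u$ is twice differentiable on $[0,1]$, with $u'(s)=\gamma\xi_s$ and $u''(s)=2h_s(\gamma,\gamma)$.

For $0<s<1$, apply Theorem 2.4 with $F=P_s$ and $G=P_{s+e}$. Writing $\gamma_s=\gamma-u'(s)\sigma_s^{-2}\xi_s\cdot P_s$, we get

$$
I_1-I_2=-\tau^2(1-\tau)\sigma_s^{-2}\,u'(s)\,h_s(\gamma_s,\gamma_s)\,e^3+o(|e|^3).
$$

As $e$ can have either sign, (2) forces $u'(s)h_s(\gamma_s,\gamma_s)=0$. But $u''(s)=2h_s(\gamma_s,\gamma_s)+O(|u'(s)|)$, so $|u'u''|\le C(u')^2$. By Gronwall's inequality, $u'$ is either identically zero or nowhere zero on $[0,1]$.

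Hence $\theta(Q)-\theta(P)$ has the sign of $u'(0)=Q\xi_0$. For each $v$, choose $P\in\mathcal P$ with $\theta(P)=v$, and let $\psi_v$ be the function $\xi$ at $P$. This proves (3). ∎

### A.5. Proofs of Theorem 2.8 and Corollary 2.9

*Step 1: preliminaries.* For $\kappa$ in a bounded set, the measure $de^{\kappa\psi}$ has a uniformly bounded density with respect to $d\psi$, and this density is continuous in $\kappa$. In particular, $\Lambda_1$ and $\Lambda_2$ are continuous. We have

$$
E_Fe^{\lambda\psi(X-b)}=e^{\lambda\psi(-\infty)}+\int(1-F(b+z))\,de^{\lambda\psi(z)},
$$

and similarly for $G$. These expressions are continuously differentiable in $b$, so the envelope theorem gives

$$
J'(b)=\frac{\tau}{Z_F(b)}\int f(b+z)\,de^{\lambda\psi(z)}+\frac{1-\tau}{Z_G(b)}\int g(b+z)\,de^{-\mu\psi(z)}. \tag{A.5}
$$

Thus $J'(\theta_F)<0<J'(\theta_G)$. It follows that $\mathcal B\subset(\theta_F,\theta_G)$ and that $J'=0$ on $\mathcal B$.

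For continuous $\psi$, the equation $J'(b)=0$ reads $\tau\lambda d_F=(1-\tau)\mu d_G$. Also $\Lambda_1=(\lambda+\mu)d_F$ and $\Lambda_2=\lambda d_F/(1-\tau)$. This proves Corollary 2.9.

Put $a_1=1/\tau$ and $a_2=1/(\tau(1-\tau))$. Fix $j$. For $0<c'\le\bar c+1$, let $x=c'a_j/\sqrt n$ and

$$
W(b,c')=\begin{cases}
(\lambda+\mu)\sum_{i\le k^\ast}\psi(X_i-b+x)-\mu\sum_{i\le n}\psi(X_i-b),&j=1,\\[1mm]
\lambda\sum_{i\le k^\ast}\psi(X_i-b+x)-\mu\sum_{i>k^\ast}\psi(X_i-b),&j=2.
\end{cases}
$$

Set $\kappa=\lambda+\mu$ for $j=1$ and $\kappa=\lambda$ for $j=2$. Then

$$
\mathbb Ee^{W}=Z_F^{k^\ast}Z_G^{n-k^\ast}\Big(E_{F_b}e^{\kappa\{\psi(X-b+x)-\psi(X-b)\}}\Big)^{k^\ast}.
$$

By Fubini's theorem, the last expectation equals

$$
1+\frac1{Z_F}\int\!\!\int_{z-x}^zf(b+y)e^{(\lambda-\kappa)\psi(y)}\,dy\;de^{\kappa\psi(z)}
=1+x\Big(\frac{\Lambda_j(b)}{\tau a_j}+o(1)\Big).
$$

The error is uniform in $b$, by dominated convergence. Hence, uniformly in $b$ and $c'$,

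$$
\log\mathbb Ee^{W(b,c')}=-nJ(b)+\sqrt n\,c'\Lambda_j(b)+o(\sqrt n). \tag{A.6}
$$

Let $\tilde Q_n$ be the product law with density $e^W/\mathbb Ee^W$ with respect to $\mathbb P$. The same calculation with $2\kappa$ shows that $d\tilde Q_n/dQ_{n,b}$ has second moment $e^{O(\sqrt n)}$ under $Q_{n,b}$. By the Cauchy–Schwarz inequality, Assumption 2.7 therefore also holds for $\tilde Q_n$, uniformly in $b$ and $c'$.

*Step 2: upper bound.* Let $\hat b=\hat\theta_{1:n}$ for $j=1$, and $\hat b=\hat\theta_{(k^\ast+1):n}$ for $j=2$. Acceptance implies

$$
\hat\theta_{1:k^\ast}\ge\hat b-(\hat c_n+o(1))\,a_j/\sqrt n. \tag{A.7}
$$

Fix $0<\varepsilon<1/2$. Take a grid of $O(n)$ points on $[\theta_F,\theta_G]$, of mesh at most $1/n$, containing both endpoints.

Suppose first that the test accepts and $\hat b\ge\theta_F$. Let $b$ be the smallest grid point greater than $\hat b$, or $b=\theta_G$ if there is none. For large $n$ and every $c'\ge\hat c_n+\varepsilon$, inequality (A.7) shows that the first sum in $W(b,c')$ is non-negative. Either the second sum is non-positive, or $b=\theta_G$ and $\mu=0$. Hence $W(b,c')\ge0$. So at some grid point one of the events

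$$
\{W(b,c(b)+2\varepsilon)\ge0\},\qquad\{W(b,\bar c+\varepsilon)\ge0,\ \hat c_n>c(b)+\varepsilon\}
$$

occurs. The probability of the first is at most $\mathbb Ee^W$. That of the second is at most $\mathbb Ee^W\,\tilde Q_n(\hat c_n>c(b)+\varepsilon)$, which is eventually below $e^{-nJ}$, uniformly in $b$. Sum over the grid, and use (A.6) and the continuity of $J(\cdot)$, $c$ and $\Lambda_j$. The total is at most

$$
\exp\Big\{-nJ+\sqrt n\max_{b\in\mathcal B}(c(b)+2\varepsilon)\Lambda_j(b)+o(\sqrt n)\Big\}.
$$

Now suppose that the test accepts and $\hat b<\theta_F$. For $j=2$, this gives $\sum_{i>k^\ast}\psi(X_i-\theta_F)\le0$. For $j=1$, choose $b\in(\hat b,\theta_F]$ within $1/n$ of $\hat b$, and take $c'=\bar c+1$. Then

$$
\sum_{i>k^\ast}\psi(X_i-\theta_F)\le\sum_{i>k^\ast}\psi(X_i-b)\le\sum_{i\le k^\ast}\{\psi(X_i-b+x)-\psi(X_i-b)\}.
$$

The right side is at most $\psi(\infty)-\psi(-\infty)$ times the largest number of observations in an interval of length $x$. For any $\eta>0$, this number exceeds $\eta n$ with probability at most $n2^n(Cx)^{\eta n-1}$, which is superexponentially small.

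For both tests, Chernoff's inequality now bounds the probability of this case by $e^{-nJ(\theta_F)+o(n)}$. This is negligible, since $J(\theta_F)>J$. Letting $\varepsilon\to0$ proves the upper bound.

*Step 3: a target trajectory.* Fix $b\in\mathcal B$ and $0<c'<c(b)$. We shall find $C$ such that, for all small $\eta>0$,

$$
\liminf_{n\to\infty}\tilde Q_n\big(T_j\le c'+C\eta,\ |W|\le C\eta\sqrt n\big)>0. \tag{A.8}
$$

Since $\hat c_n\to c(b)$ in $\tilde Q_n$-probability, this implies $\log\beta_{j,n}\ge\log\mathbb Ee^W-C\eta\sqrt n-O(1)$. The lower bound then follows from (A.6), by letting $\eta\to0$ and $c'\to c(b)$. In proving (A.8), we may pass to a subsequence of any given subsequence.

From now on we work under $\tilde Q_n$. Define

$$
S_k(u)=n^{-1/2}\sum_{i\le k}\psi(X_i-b-u/\sqrt n),
$$

$$
\ell_{1,n}(u)=\sqrt n\,E\{\psi(X_1-b)-\psi(X_1-b-u/\sqrt n)\},
$$

and define $\ell_{2,n}$ in the same way from $X_n$. The densities of $X_1$ and $X_n$ lie between fixed positive multiples of $f$ and $g$, respectively. So on $|u|\le\sqrt n$, all difference quotients of $\ell_{1,n}$ and $\ell_{2,n}$ lie in a fixed interval $[m,M]\subset(0,\infty)$.

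Along a subsequence, $\ell_{i,n}\to\ell_i$ locally uniformly. Then $E\{S_{[nt]}(0)-S_{[nt]}(u)\}$ converges, uniformly in $t$ and locally uniformly in $u$, to

$$
L(t,u)=(t\wedge\tau)\,\ell_1(u)+(t-\tau)_+\,\ell_2(u).
$$

We now choose continuous targets $u(t)$ for $\sqrt n(\hat\theta_{1:[nt]}-b)$ and $v(t)$ for $\sqrt n(\hat\theta_{([nt]+1):n}-b)$.

- For $j=1$, let $u(t)=-c'/\tau$ for $t\le\tau$, and $u(t)=-c'(1-t)/(t(1-\tau))$ for $t\ge\tau$. Then $u(1)=0$ and $t|u(t)|\le c'$.
- For $j=2$, let $d(t)=c'\min\{a_2,1/(t(1-t))\}$. Let $v(t)$ be the solution of
$$
L(t,v-d(t))+L(1,v)-L(t,v)=L(\tau,-c'a_2),
$$
and put $u=v-d$. The left side has slope at least $m$ in $v$, so the solution is unique and continuous. We have $v(\tau)=0$ and $t(1-t)|u(t)-v(t)|\le c'$.

In both cases $u(\tau)=-c'a_j$. Put $y(t)=L(t,u(t))$, a continuous function with $y(0)=0$. For $j=1$ we have $y(1)=0$. For $j=2$ we have

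$$
y(1)=y(\tau),\qquad y(1)-y(t)=L(1,v(t))-L(t,v(t)). \tag{A.9}
$$

*Step 4: the estimators follow the targets.* The law of $X_1$ is within $O(n^{-1/2})$ of $F_b$ in total variation, and the law of $X_n$ is $G_b$. Hence $\sqrt nE\psi(X_1-b)$ is bounded, and $E\psi(X_n-b)=0$. Along a further subsequence, $S_{[nt]}(0)$ converges weakly to a Brownian motion with piecewise constant positive variance, plus a continuous drift. This limit has full support among the continuous functions starting at zero. So the event

$$
E_n=\Big\{\max_k|S_k(0)-y(k/n)|\le\eta\Big\}
$$

has probability bounded away from zero for large $n$.

Let $\zeta=2\eta/m\le1/2$. For $k\ge\sqrt n$, put $u_k^\pm=u(k/n)\pm\zeta n/k$, so that $|u_k^\pm|\le\sqrt n$ for large $n$. The variable $\sqrt n\{S_k(0)-S_k(u_k^\pm)\}$ is a sum of bounded independent terms, with variance at most $Ck|u_k^\pm|/\sqrt n\le C\sqrt n$. By Bernstein's inequality and a union bound, all the variables $S_k(0)-S_k(u_k^\pm)$ are within $o_P(1)$ of their means, uniformly in $k$.

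On $E_n$, the lower bound $m$ on the slopes now gives

$$
S_k(u_k^+)\le\eta-m\zeta+o_P(1),\qquad S_k(u_k^-)\ge-\eta+m\zeta-o_P(1).
$$

By the definition of the estimator, it follows that on $E_n$, uniformly in $k\ge\sqrt n$,

$$
\Big|\frac k{\sqrt n}(\hat\theta_{1:k}-b)-\frac kn\,u(k/n)\Big|\le\zeta+o_P(1). \tag{A.10}
$$

This also holds for $k<\sqrt n$. Indeed, for each $\varepsilon>0$ and large $n$, Hoeffding's inequality gives $\tilde Q_n(|\hat\theta_{1:k}-b|>\varepsilon)\le2e^{-k/C_\varepsilon}$. This bound is summable in $k$, and for each fixed $k$ the estimator $\hat\theta_{1:k}$ is tight. Hence $\max_{k<\sqrt n}k|\hat\theta_{1:k}-b|=o_P(\sqrt n)$.

For $j=2$, apply the same argument to the last $n-k$ observations, using (A.9). On $E_n$, uniformly in $k$,

$$
\Big|\frac{n-k}{\sqrt n}(\hat\theta_{(k+1):n}-b)-\frac{n-k}n\,v(k/n)\Big|\le2\zeta+o_P(1). \tag{A.11}
$$

By (A.10), (A.11) and the choice of targets, $T_j\le c'+2\zeta+o_P(1)$ on $E_n$.

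Finally, $W/\sqrt n$ equals $(\lambda+\mu)S_{k^\ast}(u(\tau))-\mu S_n(0)$ for $j=1$, and $\lambda S_{k^\ast}(u(\tau))-\mu\{S_n(0)-S_{k^\ast}(0)\}$ for $j=2$. We have $S_{k^\ast}(u(\tau))=S_{k^\ast}(0)-y(\tau)+o_P(1)$. With the values of $y(1)$ found in Step 3, this gives $|W|/\sqrt n\le C\eta+o_P(1)$ on $E_n$. This proves (A.8). ∎

## Appendix B. Proofs of Section 3

### B.1. Proof of Theorem 3.1

All functions are evaluated at $b\in\mathcal B$, where $G<p<F$. Write $\bar F=1-F$ and $\bar G=1-G$. Both tilted laws give mass $p$ to $(-\infty,b)$, so

$$
e^\lambda=\frac{(1-p)F}{p\bar F},\qquad e^\mu=\frac{p\bar G}{(1-p)G},\qquad Z_F=\frac{e^{\lambda(p-1)}F}{p}.
$$

The score has a single jump, from $p-1$ to $p$ at zero. Therefore

$$
\Lambda_1=\frac{pf}{F}(e^{\lambda+\mu}-1)=\frac{pf(F-G)}{F\bar FG},\qquad
\Lambda_2=\frac{pf(e^\lambda-1)}{(1-\tau)F}=\frac{f(F-p)}{(1-\tau)F\bar F}.
$$

By (A.5), the equation $J'(b)=0$ reads

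$$
\tau\frac{f(F-p)}{F\bar F}=(1-\tau)\frac{g(p-G)}{G\bar G}.
$$

Since $p(F-G)=G(F-p)+F(p-G)$, we obtain

$$
\frac{\Lambda_1}{\Lambda_2}=1-\tau+(1-\tau)\frac{F(p-G)}{G(F-p)}=1-\tau+\tau\,\frac{f/\bar F}{g/\bar G}.
$$

This is part 1.

If $g/f$ is strictly increasing, then $\bar G>(g/f)\bar F$ everywhere. So $r_F>r_G$ everywhere, which also gives $\theta_F<\theta_G$. By part 1, $\Lambda_1>\Lambda_2$ on the compact set $\mathcal B$, and Theorem 2.8 yields part 2. If $g/f$ is strictly decreasing, change the sign of the data and replace $p$ by $1-p$. ∎

*The sparsity estimator.* The law $H_b=\tau F_b+(1-\tau)G_b$ has $p$-quantile $b$. Its density has positive one-sided limits at $b$, which are continuous in $b$ and are approached uniformly in $b$.

Apply the Dvoretzky–Kiefer–Wolfowitz inequality to both segments under $Q_{n,b}$. The empirical distribution function is within $\varepsilon d_n$ of $H_b$, except with probability at most $4e^{-nd_n^2/C_\varepsilon}$. Outside this event, the sparsity estimator is within $C\varepsilon+o(1)$ of the mean of the reciprocals of the two one-sided limits. Since $nd_n^2/\sqrt n\to\infty$, Assumption 2.7 follows.

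### B.2. Proof of Theorem 3.2

Take the center of symmetry to be zero.

*Step 1: the two-sample exponent.* A law with quartiles $s<t$ has relative entropy with respect to $F$ at least

$$
k_F(s,t)=-\tfrac14\log\{4F(s)\}-\tfrac12\log\{2(F(t)-F(s))\}-\tfrac14\log\{4(1-F(t))\}.
$$

Equality holds when the law is a constant multiple of $F$ on each of the three cells. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $k_F$ is convex. Also $k_F(s,t)=k_F(-t,-s)$. Hence $k_F(s,t)\ge k_F(-q,q)$ for $q=(t-s)/2$. The same holds for $G$, and so

$$
J=\min_{q>0}\{\tau k_F(-q,q)+(1-\tau)k_G(-q,q)\}.
$$

With $\pi_F=F([-q,q])$, we have $k_F(-q,q)=-\frac12\log\{4\pi_F(1-\pi_F)\}$. Its derivative in $q$ has the sign of $\pi_F-\frac12$. A minimizer $q$ therefore lies strictly between the upper quartiles of $F$ and $G$.

Fix such a $q$, and let $A,B$ be the corresponding reweighted laws. Define $e^\lambda=\pi_F/(1-\pi_F)$ and $e^{-\mu}=\pi_G/(1-\pi_G)$. Then

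$$
\frac{dA}{dF}(y)\propto e^{\lambda1\{|y|>q\}},\qquad\frac{dB}{dG}(y)\propto e^{-\mu1\{|y|>q\}},\qquad\lambda\mu>0 .
$$

*Step 2: from paths to error probabilities.* Let $\nu\in\mathcal N_j$ have densities between fixed positive multiples of $f$ before $\tau$, and of $g$ afterwards. Suppose it is constant near $0$ and, if $j=2$, also near $1$. We claim that

$$
\liminf n^{-1}\log\beta_{j,n}\ge-K(\nu). \tag{B.1}
$$

Apply Lemma A.1 with the indicators of rational half-lines. For all averages of $\nu$, the quantiles at levels in $[1/8,7/8]$ lie in one compact interval, on which the densities are uniformly bounded below. So for small $\eta$, the event (A.1) implies

$$
k\,|\hat\theta_{1:k}-\theta(\bar\nu_{0:k/n})|\le C\eta\sqrt n\qquad\text{for }k\ge\sqrt n .
$$

For $k<\sqrt n$ the observations are i.i.d. from a fixed law. By the strong consistency of sample quartiles, the maximum of the left side over these $k$ is $o_P(\sqrt n)$. For $j=2$, the last $n-k$ observations are treated in the same way. Thus $T_j\le C\eta+o_P(1)$ on (A.1), and (B.1) follows.

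*Step 3: first-vs-last.* All mixtures of $A$ and $B$ have quartiles $\pm q$. So (B.1) applies to the step path $(A,B)$ and gives the lower bound $-J$.

For the upper bound, let $\mathcal E_\eta$ be the set of pairs of laws that admit choices of quartiles whose interquartile ranges differ by at most $\eta$. This set is weakly closed, and it decreases to $\mathcal E_0$ as $\eta\downarrow0$. For large $n$, acceptance puts the empirical laws of the two segments in $\mathcal E_\eta$. By Sanov's theorem,

$$
\limsup n^{-1}\log\beta_{2,n}\le-\inf_{\mathcal E_\eta}K .
$$

The level sets of $K$ are compact, so the infimum tends to $\inf_{\mathcal E_0}K=J$.

*Step 4: a cheaper path for first-vs-full.* Put $\kappa=\lambda+\mu$, and let $x>0$ be small. Multiply $A$ by $e^{-\kappa}$ on $[-q-x,-q]$ and by $e^{\kappa}$ on $[q-x,q]$. Rescale it on each of the three remaining intervals so as to obtain a law $A_x$ with quartiles $-q-x$ and $q-x$. The three rescaling factors are $1+O(x)$. Let

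$$
e_x=A_x(\{|y|>q\})-\tfrac12=A_x([-q-x,-q])-A_x([q-x,q]).
$$

Then $\mathrm{KL}(A_x|F)=\mathrm{KL}(A|F)+\mathrm{KL}(A_x|A)+\lambda e_x$.

Let $B_-,B_0,B_+$ be $B$ conditioned on $(-\infty,-q)$, $[-q,q]$ and $(q,\infty)$. Define $\nu_t=A_x$ for $t\le\tau$, and

$$
\nu_t=B+z_-'(t)(B_--B_0)+z_+'(t)(B_+-B_0),\qquad t>\tau .
$$

With $s(t)=x(1-t)/(1-\tau)$, we choose $z_\pm(t)$ so that the measure

$$
\tau A_x+(t-\tau)B+z_-(t)(B_--B_0)+z_+(t)(B_+-B_0)
$$

gives mass $t/4$ to each of $(-\infty,-q-s(t))$ and $(q-s(t),\infty)$.

This is a linear system for $(z_-,z_+)$. Its matrix is the identity plus $O(x)$. Its right side is $O(x)$ and vanishes at $t=\tau$. All entries have Lipschitz constant $O(x)$ in $t$, because the densities are bounded. Hence $z_\pm(\tau)=0$ and $z_\pm'=O(x)$. For small $x$, therefore, $\nu$ is a path of the kind considered in Step 2. Every $\bar\nu_{0:t}$ has interquartile range $2q$, so $\nu\in\mathcal N_1$.

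At $t=1$ the two equations give $z_-(1)+z_+(1)=-\tau e_x$. Moreover,

$$
\mathrm{KL}(\nu_t|G)=\mathrm{KL}(B|G)-\mu\{z_-'(t)+z_+'(t)\}+O(x^2).
$$

Adding the costs of the two segments, we obtain

$$
K(\nu)=J+\tau\{\mathrm{KL}(A_x|A)+\kappa e_x\}+O(x^2).
$$

Let $\alpha>0$ be the limit of the density of $A$ at $\pm q$ from inside. The limit from outside is $\alpha e^\lambda$. Write $\mathrm{KL}(A_x|A)=\int(\omega\log\omega-\omega+1)\,dA$, where $\omega=dA_x/dA$. Only the two short intervals contribute at order $x$, and

$$
\begin{aligned}
\mathrm{KL}(A_x|A)+\kappa e_x&=\alpha x\{e^\lambda(1-e^{-\kappa})+1-e^\kappa\}+o(x)\\
&=-\alpha x\,(e^\kappa-1)(1-e^{-\mu})+o(x).
\end{aligned}
$$

The numbers $\kappa$ and $\mu$ are non-zero and have the same sign. So $K(\nu)<J$ for small $x$, and (B.1) completes the proof. ∎

### B.3. Proof of Proposition 3.3

Let $\nu\in\mathcal N_1\cap\mathcal N_2$ have finite cost, with averages $A$ before and $B$ after $\tau$. Then

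$$
0=\theta(\tau A+(1-\tau)B)-\tau\theta(A)-(1-\tau)\theta(B)=-\tau(1-\tau)\,h(B-A,B-A).
$$

By (3.1), $A=B$. Hence $K(\nu)\ge K(A,A)\ge I^\ast$. Conversely, constant paths lie in both sets. Now apply Theorem 2.2. ∎

### B.4. Proof of Proposition 3.4

Put $\omega_1=1$, $\omega_2=1/r$ and $\bar\omega=\tau\omega_1+(1-\tau)\omega_2$. Then

$$
2I^\ast=\log\bar\omega-\tau\log\omega_1-(1-\tau)\log\omega_2 .
$$

*Upper bounds.* The means $m_1,m_2$ and variances $v_1,v_2$ of the two segments are independent normal and scaled chi-square variables. They satisfy a large deviation principle with good rate function

$$
\tau k_1+(1-\tau)k_2,\qquad 2k_i=\omega_i(v_i+m_i^2)-1-\log(\omega_iv_i).
$$

It suffices to bound this rate from below under the limiting constraint at $k^\ast$.

For first-vs-last, the constraint is $v_1=v_2$, and the minimum is $I^\ast$.

For first-vs-full, put $m=\tau m_1+(1-\tau)m_2$ and $\bar v=\tau v_1+(1-\tau)v_2$. The constraint is $v_1=\bar v+\frac\tau{1-\tau}(m_1-m)^2$. Under it, concavity of the logarithm shows that twice the rate is at least

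$$
2I^\ast+\{\bar\omega\bar v-1-\log(\bar\omega\bar v)\}+\mathcal Q(m_1,m),
$$

where the term in braces is non-negative and

$$
\mathcal Q(m_1,m)=\frac{\bar\omega\tau}{1-\tau}(m_1-m)^2+\tau(\omega_1-\omega_2)m_1^2+\omega_2m^2 .
$$

We have $r\mathcal Q=\frac{u\tau}{1-\tau}(m_1-m)^2-(1-u)m_1^2+m^2$. This form is positive semidefinite exactly when $\tau u^2\ge(1-\tau)(1-u)$, which is equivalent to $r\ge u(1-u)$. This proves the two upper bounds.

*Lower bounds.* For real $m_1,m$, define $a(t)=m_1$ for $t\le\tau$, and

$$
a(t)=m+(m_1-m)\frac{\tau(1-t)}{(1-\tau)t},\qquad t\ge\tau .
$$

For small $m_1,m$, consider the path

$$
\nu_t=N\big(a(t)+ta'(t),\ \bar\omega^{-1}-t^2a'(t)^2\big).
$$

The first two moments of $\nu_t$ are $(ta)'$ and $\bar\omega^{-1}+(ta^2)'$. So $\bar\nu_{0:t}$ has mean $a(t)$ and variance $1/\bar\omega$, and $\nu\in\mathcal N_1$. Since $\int_0^1t^2a'(t)^2dt=\frac\tau{1-\tau}(m_1-m)^2$, direct integration gives

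$$
K(\nu)=I^\ast+\tfrac12\mathcal Q(m_1,m)+O(m_1^4+m^4).
$$

Apply Lemma A.1 with $\mathcal F=\{x,x^2\}$ and $w=1+x^2$. Put $R_k=\sum_{i\le k}X_i-ka(k/n)$. Then

$$
k\,\theta(P_{1:k})=\sum_{i\le k}X_i^2-ka(k/n)^2-2a(k/n)R_k-R_k^2/k .
$$

The observations are uniformly sub-Gaussian, so $\max_kR_k^2/k$ and $\max_iX_i^2$ are $O_P(\log n)$. The latter also controls $k|\hat\theta_{1:k}-\theta(P_{1:k})|$. Hence $T_1\le C\eta+o_P(1)$ on (A.1), and $\liminf n^{-1}\log\beta_{1,n}\ge-K(\nu)$.

For $m_1=m=0$ the path is constant, and the same argument applies to $T_2$. This gives the lower bound $-I^\ast$ for both tests. If $r<u(1-u)$, a small vector with $\mathcal Q(m_1,m)<0$ gives $K(\nu)<I^\ast$. ∎

## References

Andrews, D. W. K. (1993). Tests for parameter instability and structural change with unknown change point. *Econometrica* 61, 821–856.

Bolley, F. and Villani, C. (2005). Weighted Csiszár–Kullback–Pinsker inequalities and applications to transportation inequalities. *Ann. Fac. Sci. Toulouse Math.* 14, 331–352.

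Csiszár, I. (1975). I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* 3, 146–158.

Dehling, H., Vogel, D. and Wendler, M. (2026). First versus full or first versus last: U-statistic change-point tests under fixed and local alternatives. arXiv:2602.16789.

Dembo, A. and Zajic, T. (1995). Large deviations: from empirical mean and measure to partial sums process. *Stochastic Process. Appl.* 57, 191–224.

Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer.

Dette, H. and Gösmann, J. (2020). A likelihood ratio approach to sequential change point detection for a general class of parameters. *J. Amer. Statist. Assoc.* 115, 1361–1377.

Hodges, J. L. and Lehmann, E. L. (1956). The efficiency of some nonparametric competitors of the t-test. *Ann. Math. Statist.* 27, 324–335.

Kallenberg, W. C. M. and Kourouklis, S. (1992). Hodges–Lehmann optimality of tests. *Statist. Probab. Lett.* 14, 31–38.

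Kim, D. and Perron, P. (2009). Assessing the relative power of structural break tests using a framework based on the approximate Bahadur slope. *J. Econometrics* 149, 26–51.

Nikitin, Ya. (1995). *Asymptotic Efficiency of Nonparametric Tests*. Cambridge University Press.

Osband, K. (1985). *Providing Incentives for Better Cost Forecasting*. PhD thesis, University of California, Berkeley.

Ploberger, W., Krämer, W. and Kontrus, K. (1989). A new test for structural stability in the linear regression model. *J. Econometrics* 40, 307–318.

Praagman, J. (1988). Bahadur efficiency of rank tests for the change-point problem. *Ann. Statist.* 16, 198–217.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 335–343.

Steinwart, I., Pasin, C., Williamson, R. and Zhang, S. (2014). Elicitation and identification of properties. *Proc. 27th Conference on Learning Theory*, 482–526.

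Strassen, V. (1962). Asymptotische Abschätzungen in Shannons Informationstheorie. *Trans. Third Prague Conference on Information Theory*, 689–723.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Vogel, D. and Wendler, M. (2017). Studentized U-quantile processes under dependence with applications to change-point analysis. *Bernoulli* 23, 3114–3144.
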